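# Learning Functions of Halfspaces is Easy on Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An intersection of two halfspaces is among the simplest concepts that we do not know how to learn. For arbitrary distributions on $\mathbb R^d$, known algorithms take time $2^{d^{\Omega(1)}}$. With adversarial labels, even one halfspace is hard to learn.

We show that this difficulty requires a precise alignment between the distribution and the subspace on which the concept depends. Take any distribution and any $k$-dimensional subspace, and perturb the subspace at random by an amount $\rho$. Then *every* function of $m$ halfspaces on the perturbed subspace can be learned to error $\epsilon$ in time $\exp(\mathrm{poly}(k,m)\log^2(d/\epsilon\rho))$. The halfspaces may be chosen after the perturbation, and no margin is assumed.

For a uniformly random subspace we also give an agnostic learner. Under every distribution it runs in time $d^{O(\ell)}$, up to a factor independent of $d$, where $\ell$ is the $L_1$ approximation degree of the class under the *Gaussian*. This matches the statistical query lower bound for Gaussian inputs.

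## 1 Introduction

Learning a function of a few halfspaces is a central problem in learning theory. We receive independent examples $(x,y)$, where $x$ is drawn from an unknown distribution $D$ on $\mathbb R^d$ and

$$y=g(Wx),\qquad g(t)=F\big(\mathrm{sign}(a_1\cdot t+b_1),\dots,\mathrm{sign}(a_m\cdot t+b_m)\big).$$

Here $W\in\mathbb R^{k\times d}$ with $k\le d$, and $F:\{\pm1\}^m\to\{\pm1\}$ is arbitrary. We write $\mathcal P_{k,m}$ for the class of such functions $g$, and call the row space of $W$ the *relevant subspace*. The learner knows neither $g$ nor $W$, and must predict $y$ on fresh examples. Intersections of halfspaces are a special case, as are networks of any depth whose first layer has $m$ threshold units.

**Computational-statistical gap.** For constant $m$, about $d/\epsilon$ examples suffice for error $\epsilon$. Yet the first algorithm running in time $2^{o(d)}$, even for $m=2$, appeared only recently. It is due to Alman, Patel and Servedio [APS26] and takes time $2^{\sqrt d(\log d)^{O(m)}}$. On the Boolean cube, subexponential agnostic learners are also known [Sub26].

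**Current lower bounds.** Under cryptographic assumptions, intersections of a growing number of halfspaces cannot be learned in polynomial time [KS09, DV21, Tie24]. A single halfspace is hard to learn agnostically [Dan16, Tie23]. For two halfspaces, sign-representing polynomials can require degree $\Omega(d)$ [She13], which blocks the standard polynomial method.

**Known algorithms.** Most faster algorithms restrict $D$. They assume that it is symmetric [Bau90], uniform [BK97, KOS04], Gaussian [KOS08] or log-concave [Vem10, DKM26], or that it avoids a margin around every hyperplane [KS08]. The smoothed agnostic learners of [CKK+24] need tail bounds on $D$. Closest in spirit is [DSV23], which learns fixed-depth networks under any distribution on the sphere in time $d^{\mathrm{poly}(1/\epsilon)}$, provided that all the weights are random.

Chandrasekaran, Meka and Stavropoulos [CMS25] proposed a different model for sparse linear regression. Their design is arbitrary, the support is random, and an adversary chooses the coefficients after seeing the support. We ask whether this principle reaches nonlinear concepts. The relevant subspace takes the place of the support, and $g$ takes the place of the coefficients.

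### Our results

**Definition 1.1 (Smoothed subspace).** A matrix $W$ is *$\rho$-smoothed* if $W=W_0+\rho G$, where $W_0$ is fixed, $\|W_0\|\le1$, and $G$ has independent $\mathcal N(0,1)$ entries.

The matrix $W_0$ is unknown to the learner and may depend on $D$. The choice $W_0=0$ gives a uniformly random subspace.

**Theorem 1.2.** *There is a randomized algorithm with the following guarantee. Let $D$ be any distribution on $\mathbb R^d$, let $\epsilon,\delta,\rho\in(0,1]$, and let $W$ be $\rho$-smoothed. With probability at least $1-\delta$ over $W$, the following holds for every $g\in\mathcal P_{k,m}$. Given examples $(x,g(Wx))$, the algorithm outputs a hypothesis of error at most $\epsilon$ with probability at least $0.9$. Its time and sample complexity are*

$$\exp\Big(O\Big(k^3m^6\log^2\frac{2dm}{\epsilon\delta\rho}\Big)\Big).$$

The bound is quasi-polynomial when $k,m\le\mathrm{polylog}(d)$ and $\epsilon,\delta,\rho\ge2^{-\mathrm{polylog}(d)}$. It involves no margin, moment bound or condition number. To our knowledge, no distribution-free quasi-polynomial bound at error $1/d$ was known even for the intersection of two independent, uniformly random halfspaces.

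Our second result allows arbitrary labels.

**Definition 1.3 (Gaussian degree).** A class $\mathcal C\subseteq\mathcal P_{k,m}$ is *affine-invariant* if it is closed under invertible affine changes of variable in $\mathbb R^k$. Let $\deg_\epsilon(\mathcal C)$ be the least $\ell$ such that every $g\in\mathcal C$ has a polynomial $p$ of degree at most $\ell$ with $\mathbb E_{u\sim\mathcal N(0,I_k)}|g(u)-p(u)|\le\epsilon$.

**Theorem 1.4.** *Let $\mathcal C\subseteq\mathcal P_{k,m}$ be affine-invariant, let $\epsilon,\delta\in(0,1)$, and let $\ell=\max(1,\deg_\epsilon(\mathcal C))$. There is a randomized algorithm with the following guarantee for every distribution $D$ on $\mathbb R^d$. With probability at least $1-\delta$ over a standard Gaussian matrix $W$, for every distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ with marginal $D$, the algorithm outputs with probability at least $0.9$ a hypothesis of error at most*

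$$\mathrm{opt}_W+3\epsilon,\qquad\text{where }\ \mathrm{opt}_W=\inf_{g\in\mathcal C}\Pr[g(Wx)\ne y].$$

*Its time and sample complexity are $C_0\cdot d^{O(\ell)}$, where $C_0$ depends only on $k,m,\ell,\epsilon,\delta$.*

Thus the Gaussian degree bounds of [KOS08] apply to every distribution. We may take $\ell=O(\log(2m)/\epsilon^4)$ for intersections of $m$ halfspaces, and $\ell=O(\sqrt k/\epsilon^4)$ for polytopes with any fixed number of facets.

For statistical query algorithms, this exponent is necessary already when $D$ is Gaussian, up to constant factors in $\ell$ and $\epsilon$ (Section 7). In this sense, *on a random subspace no distribution is harder than the Gaussian*.

**Probability of success.** As in [CMS25], the parameter $\delta$ bounds the measure of exceptional subspaces. Outside that set, the guarantees hold for all concepts, including those chosen with knowledge of $W$. The constant $0.9$ refers to the examples and the algorithm's coins, and can be amplified by repetition and validation.

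## 2 Notation

Logarithms are natural, $\mathrm{sign}(0)=1$, and $\|\cdot\|$ is the Euclidean or operator norm. For a multi-index $I$ we write $v^I=\prod_i v_i^{I_i}$ and $|I|=\sum_iI_i$, with $0^0=1$.

For a subspace $V\subseteq\mathbb R^d$ with orthogonal projection $P_V$, we decompose

$$x=P_Vx+r_V(x)\,z_V(x),\qquad r_V(x)=\mathrm{dist}(x,V),\quad\|z_V(x)\|=1.$$

When $r_V(x)=0$, we let $z_V(x)$ be a fixed unit vector.

Dividing $W$ by $\rho$ does not change the set of targets. So from now on **$W$ has independent Gaussian entries of variance one**, with arbitrary means. We also take every $a_i$ to be a unit vector, since constant halfspaces can be absorbed into $F$. The halfspaces of the target then come from the family

$$\mathcal A(W)=\{x\mapsto a^\top Wx+b:\ \|a\|=1,\ b\in\mathbb R\}.$$

We count real arithmetic at unit cost and treat linear programs as solvable in polynomial time.

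## 3 Proof Overview

### 3.1 Easy Cases for Functions of Halfspaces

**Low-dimensional data.** Suppose that the data lie in a known subspace of dimension $k$. Then halfspaces label $N$ points in only $N^{O(k)}$ ways, and we can try them all.

**Large margin.** Suppose that every point has relative distance at least $\eta$ from every hyperplane. Rational approximation then sign-represents the target in degree $\mathrm{poly}(m)\log(1/\eta)$ [BRS95, KOS04, KS08].

### 3.2 Good Preconditioners and Learning

A random hyperplane has a decent margin on most points. The adversary, however, may choose any hyperplane in the relevant subspace. Suppose that part of the data lies extremely close to a $(k-1)$-dimensional subspace. Every $W$ has a combination of rows that vanishes on this subspace, and the resulting margins are extremely small. The data may contain many such parts, at unrelated scales.

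The remedy is to measure the margin of each point on its own scale.

**Definition 3.1 (Good preconditioner).** Given subspaces $V_1,\dots,V_R$, let $r(x)=\min_j r_{V_j}(x)$. The list is *$(\alpha,\eta)$-good* for $(D,W)$ if

$$\Pr_{x\sim D}\big[\,|h(x)|<\eta\,r(x)\,\big]\le\alpha\qquad\text{for every }h\in\mathcal A(W).$$

Such a list combines the two easy cases. If $V$ is the subspace nearest to $x$, $r(x)>0$, and $h(x)=w\cdot x+b$, then

$$\frac{h(x)}{r(x)}=\frac{h(P_Vx)}{r(x)}+w\cdot z_V(x).$$

The left side is rarely small. The first term on the right depends on few parameters, so it can be guessed. The second is a bounded linear function of a known unit vector.

**Theorem 3.2 (Finding a good preconditioner).** *For $\alpha,\delta\in(0,1)$, put*

$$R=\Big\lceil\frac{2(k+1)}{\delta\alpha^{k+1}}\Big\rceil,\qquad\eta=\frac{\delta\alpha^{k+1}}{2(k+1)^3}.$$

*Let each of $V_1,\dots,V_R$ be the span of $k$ fresh samples from $D$. With probability at least $1-\delta$ over $W$ and the samples, the list is $(\alpha,\eta)$-good for $(D,W)$.*

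This theorem is inspired by the averaging argument of [CMS25, Section 3.3]. There, ill-conditioning of random sets of columns yields a few columns that nearly span many others. We apply that idea to examples, and use exchangeability in place of their iterated improvement step.

**Theorem 3.3 (Learning from a good preconditioner).** *Suppose we are given $R$ subspaces of dimension at most $k$ that are $(\epsilon/(400m),\eta)$-good for $(D,W)$, with $\eta\le1$. Suppose we are also given an integer $B\ge2$ with $\|W\|\le B/2$. Then for every $g\in\mathcal P_{k,m}$, we can learn $g(Wx)$ to error $\epsilon$ with probability at least $0.98$, in time*

$$\exp\Big(O\Big(km^6\log^2\frac{dmRB}{\epsilon\eta}\Big)\Big).$$

*Proof of Theorem 1.2.* Apply Theorem 3.2 with $\alpha=\epsilon/(400m)$ and failure probability $\delta/100$. Put $B=2\lceil1/\rho+10\sqrt{kd/\delta}\,\rceil$. Markov's inequality for $\|G\|_F^2$ shows that $\|W\|\le B/2$ except with probability $\delta/100$.

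The hypotheses of Theorem 3.3 therefore fail with probability at most $\delta/50$, jointly over $W$ and the samples. For all $W$ outside a set of measure $\delta$, their conditional failure probability is at most $0.02$. These hypotheses do not involve $g$. Finally, $\log(RB/\eta)=O(k\log(2dm/\epsilon\delta\rho))$, which gives the stated running time. ∎

### 3.3 Learning with a Soft Margin

A good preconditioner gives a margin on most points only, and this defeats the large-margin algorithm. Fitting a polynomial of degree $\log(1/\eta)$ takes $N=d^{\log(1/\eta)}$ examples. Among that many examples, some will have margin about $1/N$, far below $\eta$.

We build a weak learner instead. Let $v_1,\dots,v_m$ be the normalized values of the $m$ affine functions, and reweight the data by an even monomial in $v$. Log-convexity of moments shows that some monomial of degree $\mathrm{poly}(m)\log(1/\eta)$ makes every $|v_i|$ nearly constant. Each $\mathrm{sign}(v_i)$ is then nearly linear in $v_i$, so the target is nearly multilinear. The same weight suppresses the points of tiny margin. It follows that some monomial correlates with the label, and boosting finishes the proof.

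Fixing a scalar by polynomial reweighting is an idea from the sum-of-squares literature; see [BKS17].

## 4 Phase 1: Finding a Good Preconditioner

We first show that no function in $\mathcal A(W)$ is unusually small on $k+1$ prescribed points. The last step is the usual distance-to-a-subspace argument from smoothed analysis [SST06].

**Lemma 4.1.** *Let $n=k+1$ and fix $x_1,\dots,x_n\in\mathbb R^d$. Let $r_i$ be the distance from $x_i$ to the span of the other points. Then*

$$\Pr_W\big[\exists h\in\mathcal A(W):\ |h(x_i)|<\eta r_i\text{ for all }i\big]\le n^3\eta.$$

*Proof.* If some $r_i=0$, the event is empty. Otherwise let $X$ have columns $x_i/r_i$. Each column is at distance one from the span of the others, so $\|Xc\|\ge\|c\|_\infty\ge\|c\|/\sqrt n$ for all $c$.

Let $\Pi\in\mathbb R^{n\times k}$ have orthonormal columns perpendicular to $(1/r_1,\dots,1/r_n)$, and put $Z=WX\Pi$. The rows of this $k\times k$ matrix are independent Gaussian vectors with covariance $\Pi^\top X^\top X\Pi\succeq I/n$.

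Suppose that $h(x)=a^\top Wx+b$ witnesses the event. Multiplication by $\Pi$ removes the contribution of $b$, so

$$\|a^\top Z\|=\big\|(h(x_i)/r_i)_{i\le n}\,\Pi\big\|<\sqrt n\,\eta.$$

Some coordinate of $a$ has magnitude at least $1/\sqrt k$. The corresponding row of $Z$ is therefore within $\sqrt{kn}\,\eta$ of the span of the other rows.

Fix a row and condition on the others. Its component along a unit vector perpendicular to them is Gaussian with variance at least $1/n$. This component has magnitude below $\sqrt{kn}\,\eta$ with probability at most $n\sqrt k\,\eta$. A union bound over the $k$ rows finishes the proof. ∎

*Proof of Theorem 3.2.* Let $\beta=\sup_{h\in\mathcal A(W)}\Pr_x[|h(x)|<\eta r(x)]$. Draw $n=k+1$ further samples $x_1,\dots,x_n$, and define $r_i$ as in Lemma 4.1. For fixed $W$ and $V_1,\dots,V_R$,

$$\beta^n\le\Pr_{x_1,\dots,x_n}\big[\exists h\in\mathcal A(W):\ |h(x_i)|<\eta r(x_i)\text{ for all }i\big].$$

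Condition on $x_i$. The span of the other $k$ new samples and the subspaces $V_1,\dots,V_R$ are independent and identically distributed. So the first of these $R+1$ subspaces is strictly the closest to $x_i$ with probability at most $1/(R+1)$.

Hence $r(x_i)\le r_i$ for every $i$, except with probability $n/(R+1)$. Lemma 4.1 now gives

$$\mathbb E\beta^n\le\frac n{R+1}+n^3\eta\le\delta\alpha^n.$$

By Markov's inequality, $\Pr[\beta>\alpha]\le\delta$. ∎

## 5 Phase 2: Learning after Finding a Good Preconditioner

### 5.1 Guessing the Offsets

Fix a subspace $V$, an integer $B\ge2$, and a step $\gamma$ whose reciprocal is a positive integer. Let $\Gamma=\gamma\mathbb Z\cap[-B,B]$. The *offset* of an affine function $h$ is

$$o_h(x)=\max\Big(\{t\in\Gamma:\ h(P_Vx)\ge t\,r_V(x)\}\cup\{-B\}\Big).$$

This is $h(P_Vx)/r_V(x)$, clipped and rounded down. Let $\mathcal O(V)$ be the family of all offsets.

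**Claim 5.1.** *On any $n$ points, $\mathcal O(V)$ has at most $(2n|\Gamma|+1)^{\dim V+1}$ distinct restrictions. A representative of each can be listed in time polynomial in this bound and $d$.*

*Proof.* The restriction of $h$ to $V$ has $\dim V+1$ parameters. The values of $o_h$ on the points are determined by $n|\Gamma|$ linear inequalities in these parameters. Take one point from each face of the resulting hyperplane arrangement. ∎

**Claim 5.2.** *Let $h(x)=w\cdot x+b$, and put $v=o_h(x)+w\cdot z_V(x)$. Suppose that $|w\cdot z_V(x)|\le B/2$ and $2\gamma\le\eta\le1$.*

1. *If $|v|>\gamma$, then $\mathrm{sign}(v)=\mathrm{sign}(h(x))$.*
2. *If $|h(x)|\ge\eta r_V(x)$, then $|v|\ge\eta/2$.*

*Proof.* Suppose first that $r_V(x)>0$ and $|h(P_Vx)|\le Br_V(x)$. Then $|v-h(x)/r_V(x)|\le\gamma$, which gives both parts. In every other case, $o_h(x)=B\,\mathrm{sign}(h(P_Vx))$. Then $v$ and $h(x)$ both have the sign of $h(P_Vx)$, and $|v|\ge B/2$. ∎

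### 5.2 Some Monomial Correlates with the Label

**Lemma 5.3 (Reweighting).** *Let $0<\tau\le1/4$ and $F:\{\pm1\}^m\to\{\pm1\}$. Let $\mu$ be a finitely supported distribution of $(v,y)\in[-1,1]^m\times\{\pm1\}$ such that*

1. *$\Pr_\mu[\min_i|v_i|\ge\tau]\ge1/2$, and*
2. *$y=F(\mathrm{sign}(v))$ whenever $\min_i|v_i|>\tau^{3m}$.*

*Put $\Delta=6m^2\lceil500m^3\log(1/\tau)\rceil$. Then some multi-index $I$ with $|I|\le\Delta$ satisfies $|\mathbb E_\mu[yv^I]|\ge\tau^\Delta$.*

*Proof.* Let $H=\log(1/\tau)$ and $\lambda=\lceil500m^3H\rceil$. For $j\in\mathbb Z_{\ge0}^m$, define

$$L(j)=\log\mathbb E_\mu\prod_iv_i^{2mj_i}.$$

This is finite by the first hypothesis. For $j\in\{0,\dots,2\lambda\}^m$, that hypothesis also gives

$$0\ge L(j)\ge-\log2-4m^2\lambda H\ge-5m^2\lambda H.\tag{1}$$

*Choosing the weight.* Let $s_i(j)=L(j)-L(j+e_i)$, where $e_i$ is the $i$-th coordinate vector. This is nonnegative because $|v_i|\le1$. It is nonincreasing in $j_i$ by Cauchy–Schwarz. By (1), the first $\lambda$ decrements along any coordinate line in $\{0,\dots,2\lambda\}^m$ sum to at most $5m^2\lambda H$. Therefore

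$$s_i(j)\le5m^2H\qquad\text{whenever }j\in\{\lambda,\dots,2\lambda\}^m.\tag{2}$$

Let $q_i(j)=s_i(j-e_i)-s_i(j)\ge0$. Its sum over $j_i=\lambda+1,\dots,2\lambda$ telescopes, and is at most $5m^2H$ by (2). So the average of $\sum_iq_i(j)$ over $\{\lambda+1,\dots,2\lambda\}^m$ is at most $5m^3H/\lambda\le1/100$.

Fix $j$ in this box with $q_i(j)\le1/100$ for every $i$. Let $\nu$ be the distribution with density $e^{-L(j)}\prod_iv_i^{2mj_i}$ relative to $\mu$. Under $\nu$, no $v_i$ vanishes.

*The magnitudes concentrate.* Since $j_i\ge2$, we have

$$\mathbb E_\nu v_i^{2m}=e^{-s_i(j)},\qquad\mathbb E_\nu v_i^{-2m}=e^{s_i(j-e_i)}.$$

Put $c_i=\exp\big(-(s_i(j)+s_i(j-e_i))/(4m)\big)$ and $u_i=|v_i|/c_i$. By (2), $\tau^{3m}\le c_i\le1$. Both $\mathbb E_\nu u_i^{2m}$ and $\mathbb E_\nu u_i^{-2m}$ equal $e^{q_i(j)/2}$. Hence

$$\mathbb E_\nu(u_i^m-u_i^{-m})^2=2e^{q_i(j)/2}-2\le1/64.\tag{3}$$

*The target is nearly multilinear.* Let $\bar F$ be the multilinear extension of $F$, and let $Q(v)=\bar F(v_1/c_1,\dots,v_m/c_m)$. At a vertex of the cube, each mixed partial derivative of $\bar F$ is an average of signed values of $F$. It therefore has magnitude at most one. Expanding around $\mathrm{sign}(v)$ gives

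$$|Q(v)-F(\mathrm{sign}(v))|\le\prod_i(1+|u_i-1|)-1\le\frac1m\sum_i|u_i^m-u_i^{-m}|.$$

The last step uses $1+|u-1|\le\max(u,1/u)$ and the AM–GM inequality. By (3), the right side has expectation at most $1/8$ under $\nu$.

If $y\ne F(\mathrm{sign}(v))$, then some $|v_i|\le\tau^{3m}$. By (1), the density of $\nu$ at such a point is at most $\tau^{6m^2\lambda-5m^2\lambda}\le1/8$. It follows that

$$\mathbb E_\nu[yQ(v)]\ge1-\tfrac28-\tfrac18\ge\tfrac12.$$

*Extracting a monomial.* The polynomial $Q$ has at most $2^m$ terms, with coefficients of magnitude at most $\tau^{-3m^2}$. So some $J\in\{0,1\}^m$ has $|\mathbb E_\nu[yv^J]|\ge2^{-m-1}\tau^{3m^2}$. Take $I=2mj+J$. Then $|I|\le4m^2\lambda+m\le\Delta$, and

$$|\mathbb E_\mu[yv^I]|=e^{L(j)}|\mathbb E_\nu[yv^J]|\ge2^{-m-1}\tau^{5m^2\lambda+3m^2}\ge\tau^\Delta.\qquad∎$$

### 5.3 The Algorithm and Its Analysis

We use Servedio's SmoothBoost.

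**Theorem 5.4 ([Ser03]).** *Consider $N$ labeled points and $\theta,\kappa\in(0,1/2]$. Suppose that for every distribution on the points with weights at most $1/(\kappa N)$, an oracle returns a $[-1,1]$-valued function $\phi$ with $\mathbb E[y\phi(x)]\ge\theta$. Then SmoothBoost makes $O(1/(\kappa\theta^2))$ oracle calls, with polynomial overhead. The sign of the sum of the returned functions errs on at most $\kappa N$ points.*

In the setting of Theorem 3.3, put $\tau=\eta/(4B)$ and take $\Delta$ from Lemma 5.3. Also put

$$\gamma=1/\lceil\tau^{-3m}\rceil,\qquad\theta=(\tau/d)^\Delta/R.$$

Let $j(x)$ be the first index minimizing $r_{V_j}(x)$. Let $\mathcal H$ consist of the $[-1,1]$-valued functions

$$\pm\mathbf 1[j(x)=j]\cdot\prod_{i=1}^m\Big(\frac{o_i(x)}B\Big)^{I_i}\cdot z_{V_j}(x)^J,$$

where $j\le R$, $o_1,\dots,o_m\in\mathcal O(V_j)$, and $|I|+|J|\le\Delta$.

> **Algorithm 1.**
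> 1. Draw $N=\lceil(\epsilon\theta)^{-C}\rceil$ labeled examples, for a large universal constant $C$.
> 2. Using Claim 5.1, list a representative of each restriction of $\mathcal H$ to the sample.
> 3. Run SmoothBoost with $\kappa=\epsilon/2$. Answer each call with the listed function of largest correlation.

*Proof of Theorem 3.3.* Let $h_i(x)=w_i\cdot x+b_i$, for $i\le m$, be the members of $\mathcal A(W)$ that define the target. Note that $\|w_i\|\le B/2$. Using the subspace $V=V_{j(x)}$, define

$$v_i(x)=\frac{o_{h_i}(x)+w_i\cdot z_V(x)}{2B}\in[-1,1].$$

*Weak learning.* Call $x$ *bad* if $|h_i(x)|<\eta r(x)$ for some $i$. Bad points have mass at most $\epsilon/400$. With probability at least $0.99$, they form at most an $\epsilon/4$ fraction of the sample.

On this event, any distribution with weights at most $2/(\epsilon N)$ gives the bad points weight at most $1/2$. Part 2 of Claim 5.2 shows that all other points have $\min_i|v_i|\ge\tau$. Part 1 gives the second hypothesis of Lemma 5.3. Hence $|\mathbb E[yv^I]|\ge\tau^\Delta$ for some $|I|\le\Delta$.

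On each cell $\{j(x)=j\}$, the function $v_i$ is a linear combination of $o_{h_i}/B$ and the coordinates of $z_{V_j}$. The absolute coefficients sum to at most $1/2+\sqrt d/4\le d$. So $v^I$ is a combination of members of $\mathcal H$ whose absolute coefficients sum to at most $Rd^\Delta$. Some member of $\mathcal H$ therefore has correlation at least $\theta$. By Theorem 5.4, the training error is at most $\epsilon/2$ after $T=O(1/(\epsilon\theta^2))$ rounds.

*Generalization.* By Claim 5.1, the number of restrictions of $\mathcal H$ to $n$ points is at most

$$2R(d+m+1)^\Delta(2n|\Gamma|+1)^{m(k+1)}=(n/\theta)^{O(mk)}.$$

Signs of sums of at most $T$ members thus have growth function $(n/\theta)^{O(mkT)}$. By the Vapnik–Chervonenkis inequality, with probability $0.99$ their training and true errors differ by $O(\sqrt{mkT\log(N/\theta)/N})$. Since $m,k\le1/\theta$, this is at most $\epsilon/2$ when $C$ is large.

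*Running time.* The time is $(\epsilon\theta)^{-O(mk)}$, and $\log(1/\theta)=O(m^5\log^2(dRB/\eta))$. ∎

## 6 The Agnostic Setting

In this section $W$ is standard Gaussian and $u\sim\mathcal N(0,I_k)$. Theorem 1.4 will follow from an approximation result.

**Theorem 6.1.** *Let $\mathcal C,\epsilon,\delta,\ell$ be as in Theorem 1.4. From $C_0$ unlabeled samples, in time $C_0d^{O(\ell)}$, we can construct a space $\mathcal L$ spanned by at most $C_0(d+1)^\ell$ explicit functions. With probability at least $1-4\delta$ over $W$ and the samples, every $g\in\mathcal C$ has some $p\in\mathcal L$ with*

$$\mathbb E_{x\sim D}|g(Wx)-p(x)|\le5\epsilon.$$

*Here $C_0$ depends only on $k,m,\ell,\epsilon,\delta$.*

We enlarge the preconditioner to a single subspace $V$ and split the points into two groups. In the first group, the residual has shrunk so much that it cannot affect the label. In the second, the residual directions of different points are nearly orthogonal. There $Wz_V(x)$ behaves like a fresh Gaussian vector, and Gaussian approximations apply.

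### 6.1 Decorrelating the Residuals

Fix $V_1,\dots,V_R$ and $\kappa\in(0,1)$. For a subspace $V$ containing all the $V_j$, define

$$A=\{x:r_V(x)>\kappa r(x)\},\qquad\zeta=\mathbb E_{x,x'\sim D}\big[\mathbf 1_A(x)\mathbf 1_A(x')\,(z_V(x)\cdot z_V(x'))^2\big].$$

**Lemma 6.2.** *Choose $t$ uniformly from $\{0,\dots,M-1\}$. Let $V$ be the span of $V_1,\dots,V_R$ and $t$ fresh samples. Then $\mathbb E\zeta\le1/(\kappa^2M)$.*

*Proof.* Add the samples one at a time. Track $\psi(x)=r_V(x)^2/r(x)^2\in[0,1]$, with $\psi(x)=0$ when $r(x)=0$. Adding a sample never increases $\psi$. Adding $x'\notin V$ multiplies $\psi(x)$ by $1-(z_V(x)\cdot z_V(x'))^2$.

Since $\psi>\kappa^2$ on $A$, each step lowers $\mathbb E_x\psi$ by at least $\kappa^2\zeta$ in expectation. The total decrease over $M$ steps is at most one. ∎

### 6.2 Comparison with a Gaussian

The next lemma is a uniform version of the observation of Diaconis and Freedman [DF84] that nearly orthogonal data have nearly Gaussian projections.

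**Lemma 6.3.** *Fix $V$ and $A$. Let $\mathcal F$ be a class of $[0,1]$-valued functions $f(x,u)$ that vanish for $x\notin A$. The class may depend on $WP_V$, and has pseudo-dimension at most $s$. For every $n\ge1$,*

$$\mathbb E_W\sup_{f\in\mathcal F}\big|\mathbb E_xf(x,Wz_V(x))-\mathbb E_{x,u}f(x,u)\big|\le O(\sqrt{s/n})+2n\sqrt{k\zeta}.$$

*Proof.* Condition on $WP_V$ and draw $x_1,\dots,x_n\sim D$. We use the standard fact that empirical means over $n$ independent samples have expected uniform error $O(\sqrt{s/n})$ on $\mathcal F$.

Given $W$, the pairs $(x_i,Wz_V(x_i))$ are independent and identically distributed. Their empirical means therefore approximate the first expectation in the statement.

Now condition on the $x_i$ instead. For $x_i\in A$, the vectors $z_V(x_i)$ are perpendicular to $V$. Their images under $W$ are thus independent of $WP_V$, and jointly Gaussian with covariance $\Sigma\otimes I_k$, where $\Sigma$ is their Gram matrix.

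This law is within total variation distance $2\sqrt k\|\Sigma-I\|_F$ of the standard Gaussian. Indeed, if $\|\Sigma-I\|_F\le1/2$, the Kullback–Leibler divergence is at most $\frac k2\|\Sigma-I\|_F^2$, and Pinsker's inequality applies. Otherwise the bound is trivial. The expectation of this bound is at most $2n\sqrt{k\zeta}$.

At this cost, we may replace the images by independent standard Gaussians. The empirical means then approximate the second expectation. The triangle inequality finishes the proof. ∎

### 6.3 Putting Everything Together

*Proof of Theorem 6.1.* **Parameters.** Define the envelope

$$\Phi(t)=1+\|t\|+\sup\{|p(t)|:\ \deg p\le\ell,\ \mathbb E|p(u)|\le2\}.$$

Hypercontractivity gives $\|p\|_2\le e^\ell\|p\|_1$ for these polynomials [O'D14]. Expanding in the Hermite basis, we obtain $\mathbb E\Phi(u)^2\le\delta K^2$ for

$$K=\delta^{-1/2}\big(1+\sqrt k+2e^\ell(k+1)^{\ell/2}\big).$$

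Set

$$\alpha=(\epsilon/K)^2,\qquad B=\lceil2K/\sqrt\alpha\,\rceil+\lceil4m/\epsilon\rceil,\qquad\gamma=1/B.$$

**Construction.** Draw $V_1,\dots,V_R$ as in Theorem 3.2, with parameters $\alpha/m$ and $\delta$. This also fixes $\eta$. Draw $V$ as in Lemma 6.2, with $\kappa=\eta/(2B)$ and with $M$ chosen below. We abbreviate $z=z_V(x)$.

Draw one more unlabeled sample. Let $\mathcal O'\subseteq\mathcal O(V)$ contain one representative of each restriction to it. Let $\mathcal L$ be the span of the functions

$$\mathbf 1\big[(o_1(x),\dots,o_m(x))=\sigma\big]\,z^J,\qquad o_i\in\mathcal O',\quad\sigma\in\Gamma^m,\quad|J|\le\ell.$$

**Test functions.** Let $g\in\mathcal P_{k,m}$, and let $h_1,\dots,h_m\in\mathcal A(W)$ be the corresponding affine functions. Call $\sigma(x)=(o_{h_1}(x),\dots,o_{h_m}(x))$ the *type* of $x$. Define the *local concept*

$$g_x(u)=g\big(WP_Vx+r_V(x)u\big),$$

so that $g(Wx)=g_x(Wz)$. Let $\mathcal F$ consist of all functions

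$$f(x,u)=\mathbf 1_A(x)\min\Big(1,\ \frac{|g_x(u)-p_{\sigma(x)}(u)|}B\Big),\tag{4}$$

where $g$ ranges over $\mathcal P_{k,m}$ and $(p_\sigma)_{\sigma\in\Gamma^m}$ ranges over families of polynomials of degree at most $\ell$.

Fix $WP_V$. For each Boolean function $F$, whether $f(x,u)$ exceeds a given level is decided by linear inequalities in the $a_i$, the $b_i$ and the polynomial coefficients. The numbers of functions $F$, of inequalities and of parameters depend only on $k,m,\ell,|\Gamma|$. Counting sign patterns therefore bounds the pseudo-dimension of $\mathcal F$ by some $s(k,m,\ell,|\Gamma|)$. This bound does not involve $\dim V$, so the choice of $M$ below is not circular.

**Good events.** Each of the following fails with probability at most $\delta$.

- **(E1)** The list $V_1,\dots,V_R$ is $(\alpha/m,\eta)$-good. This is Theorem 3.2.
- **(E2)** $\mathbb E_x\Phi(Wz)^2\le K^2$. This is Markov's inequality, since $Wz\sim\mathcal N(0,I_k)$ for each fixed $x$ and $V$.
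- **(E3)** The supremum in Lemma 6.3 is at most $\epsilon/B$. By Lemmas 6.2 and 6.3, its expectation is at most $O(\sqrt{s/n})+2n\sqrt{k/(\kappa^2M)}$. Choose $n$ and then $M$ to make this at most $\delta\epsilon/B$.
- **(E4)** Every member of $\mathcal O(V)$ agrees with some member of $\mathcal O'$ outside a set of mass $\alpha/m$. This follows from Claim 5.1 and the Vapnik–Chervonenkis inequality, applied to disagreement sets. The required sample size depends only on $|\Gamma|$, $\alpha/m$, $\delta$ and the bound $\dim V\le kR+M$.

None of these parameters depends on $d$ or $D$. This gives the claimed sample size, dimension and running time. Assume that all four events hold, and fix $g\in\mathcal C$.

**The approximation.** Call a type $\sigma$ *saturated* if every coordinate is $\pm B$. Choose the polynomials as follows.

- If $\sigma$ is saturated, let $p_\sigma$ be the constant $F(\mathrm{sign}(\sigma))$.
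- If $\sigma$ is not saturated and some point $x'$ has type $\sigma$, then $r_V(x')>0$. So $g_{x'}\in\mathcal C$ by affine invariance. Fix one such $x'$, and choose $p_\sigma$ of degree at most $\ell$ with $\mathbb E_u|g_{x'}(u)-p_\sigma(u)|\le\epsilon$.
- For all other types, let $p_\sigma=0$.

In each case $\mathbb E|p_\sigma(u)|\le2$, so $1+|p_\sigma|\le\Phi$ everywhere.

Let $\sigma'(x)$ be obtained from $\sigma(x)$ by replacing each offset with its representative from (E4). Our approximation is $p(x)=p_{\sigma'(x)}(Wz)$, which lies in $\mathcal L$. We bound its error on three sets.

*Exceptional points.* Call $x$ exceptional if $\sigma'(x)\ne\sigma(x)$, or $\Phi(Wz)>B/2$, or $|h_i(x)|<\eta r(x)$ for some $i$. By (E4), (E2) and (E1) respectively, each condition has mass at most $\alpha$. By Cauchy–Schwarz and (E2), these points contribute at most $\sqrt{3\alpha}\,K\le2\epsilon$.

*Other points outside $A$.* For every $i$ we have

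$$|h_i(x)|\ge\eta r(x)\ge2Br_V(x),\qquad|h_i(x)-h_i(P_Vx)|\le r_V(x)\|Wz\|\le\tfrac B2r_V(x).$$

Hence $o_{h_i}(x)=B\,\mathrm{sign}(h_i(x))$. This also holds when $r_V(x)=0$. The type is saturated and $p(x)=g(Wx)$, so these points contribute nothing.

*Other points in $A$.* We first show that every $x\in A$ satisfies

$$\mathbb E_u|g_x(u)-p_{\sigma(x)}(u)|\le2\epsilon.\tag{5}$$

The $i$-th halfspace of $g_x$ is $\mathrm{sign}(t_i+a_i\cdot u)$, where $t_i=h_i(P_Vx)/r_V(x)$. For two points of the same type, the values of $t_i$ either differ by at most $\gamma$, or have the same sign and magnitude at least $B-1$. Their $i$-th halfspaces therefore disagree with Gaussian probability at most $\max(\gamma,(B-1)^{-2})\le\epsilon/(4m)$.

So local concepts of the same type are within $\epsilon$ in $L_1$. By the same tail bound, a local concept of saturated type is within $\epsilon$ of the constant $p_\sigma$. This proves (5).

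At a non-exceptional point of $A$, the error is at most $\Phi(Wz)\le B$. It therefore equals $Bf(x,Wz)$, with $f$ as in (4). By (E3) and (5), these points contribute at most

$$B\,\mathbb E_xf(x,Wz)\le B\,\mathbb E_{x,u}f(x,u)+\epsilon\le3\epsilon.$$

The three contributions sum to at most $5\epsilon$. ∎

It remains to run $L_1$ regression.

**Theorem 6.4 ([KKMS08]).** *Let $\mathcal L$ be spanned by $S$ efficiently computable functions. For any distribution of labeled examples, $L_1$ regression over $\mathcal L$ with thresholding and validation uses $\mathrm{poly}(S/\epsilon)$ examples and function evaluations, and comparable time. With probability at least $0.99$, its error is at most $\frac12\inf_{p\in\mathcal L}\mathbb E|y-p(x)|+\epsilon/2$.*

This is stated in [KKMS08] for spaces of polynomials. Its proof applies to any linear space, because it uses only two facts. A uniformly random threshold in $[-1,1]$ errs with probability at most $|y-p(x)|/2$, and thresholds of $\mathcal L$ have VC dimension at most $S+1$.

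*Proof of Theorem 1.4.* Apply Theorem 6.1 with $\delta/100$ in place of $\delta$. For all $W$ outside a set of measure $\delta$, the construction succeeds with conditional probability at least $0.96$. When it succeeds, every distribution of labels satisfies

$$\inf_{p\in\mathcal L}\mathbb E|y-p(x)|\le2\,\mathrm{opt}_W+5\epsilon.$$

Theorem 6.4 then gives error at most $\mathrm{opt}_W+3\epsilon$. ∎

## 7 Lower Bounds on Random Subspaces

The optimality of the exponent in Theorem 1.4 follows from a theorem of Diakonikolas, Kane, Pittas and Zarifis.

**Theorem 7.1 ([DKPZ21]).** *Fix $g:\mathbb R^k\to\{\pm1\}$ and $\epsilon>0$, and let $d$ be large. Suppose that every polynomial with Gaussian $L_1$ distance less than $2\epsilon$ from $g$ has degree at least $\ell$. Consider a statistical query algorithm that agnostically learns $\{g(Px):PP^\top=I_k\}$ under $\mathcal N(0,I_d)$ with excess error $\epsilon$. It needs either tolerance $d^{-\Omega(\ell)}$ or $2^{d^{\Omega(1)}}$ queries.*

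**Corollary 7.2.** *Fix an affine-invariant class $\mathcal C\subseteq\mathcal P_{k,m}$, and let $D=\mathcal N(0,I_d)$. Suppose that, for 99% of subspaces and all label distributions, a statistical query algorithm achieves error $\mathrm{opt}_W+\epsilon$ with probability $0.9$. Then it needs either tolerance $d^{-\Omega(\deg_{2\epsilon}(\mathcal C))}$ or $2^{d^{\Omega(1)}}$ queries.*

*Proof.* Choose $g\in\mathcal C$ that requires degree $\deg_{2\epsilon}(\mathcal C)$. Given an instance of the problem in Theorem 7.1, rotate the examples at random. The marginal is unchanged, and the subspace of the best concept becomes uniformly random. The algorithm therefore solves every instance with probability at least $0.89$. ∎

**Remark 7.3.** When $k=d$, the matrix $W$ is almost surely invertible, and our model is the worst-case model. So replacing $k^3$ by $\mathrm{polylog}(k)$ in Theorem 1.2 would give a quasi-polynomial worst-case learner. A polynomial dependence on $m$ in the exponent is also to be expected. Even for $k=1$ and Gaussian inputs, statistical query algorithms need complexity $d^{\Omega(m)}$ [DKZ20].

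## 8 Conclusions

Randomness in the relevant subspace can replace all assumptions on the distribution, even when an adversary chooses the concept afterwards. A tiny perturbation gives quasi-polynomial learning of functions of halfspaces. A uniformly random subspace gives agnostic learning with the Gaussian exponent.

Two quantitative gaps remain. First, we do not obtain time $\mathrm{poly}(d,1/\epsilon)$, even for two halfspaces on a uniformly random plane. Boosting may concentrate the distribution near the boundary, where Lemma 5.3 needs degree growing with $\log(1/\epsilon)$. Second, our factor $C_0$ in Theorem 1.4 is doubly exponential in a polynomial of $k,m,\ell$ and $\log(1/\epsilon\delta)$. We do not know whether a single exponential suffices.
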